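# DYNAMIC MATCHINGS WITH A SINGLE TRIPLE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the polynomial solvability of the weighted dynamic matching problem, established by Orlin, is lost when a single edge of the finite model is allowed a third endpoint. Our instances have two vertices, one edge with three endpoints, and a list of weighted loops. Deciding whether the maximum average weight per period reaches a given threshold is PSPACE-complete if distances and weights are written in unary, and EXPSPACE-complete if they are written in binary. For a family of such instances with largest distance $D$, every optimal periodic matching has period at least $2^{D/(\log D)^{O(1)}}$. Without the exceptional edge, a period of at most $4D$ suffices.

We deduce that the threshold problem is PSPACE-complete for dynamic packing programs with two 1's in every column and one additional 1 in the entire matrix. The same is true of ordinary weighted dynamic matching with one side condition $x_e^p+x_f^p\le 1$ per period.

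## 1. Introduction

In this paper we ask how far the dynamic matching problem can be generalized while remaining tractable. Orlin [1982a and b] gave a polynomial algorithm for finding a matching of maximum average weight in a periodic infinite graph. This is a dynamic integer program with two 1's in each column. He also pointed out that programs with three 1's per column are PSPACE-hard, and he suggested approaching hard dynamic programs as matching problems with side conditions.

Between these two classes lie the programs with only a few exceptional columns. For finite problems a few such columns are harmless. One exceptional 0-1 variable costs only a second matching computation, and Lassota and Ligthart [2025] proved fixed-parameter tractability in the number of additional columns even for general integer variables.

We show that the dynamic optimization problem has no such intermediate range. One column with three 1's makes it PSPACE-complete. With binary data it becomes EXPSPACE-complete, so that a polynomial algorithm is ruled out unconditionally. The proof uses weights, and we make no claim about the existence of perfect matchings with one exceptional column.

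## 2. Dynamic Graphs and Triples

Let $V$ be a finite set. An *edge* $e$ is a set of two or three pairs $(v,i)$, with $v\in V$ and $i$ a nonnegative integer, the least $i$ being 0. It has an integer weight $w(e)$. For $p\in Z$, its $p^{th}$ *copy* is $e^p=\{v^{p+i}:(v,i)\in e\}$, where $v^p$ denotes vertex $v$ in period $p$.

An edge $\{(x,0),(y,d)\}$ is an ordinary edge of *distance* $d$, and it is a *loop* if $x=y$. The earlier and later periods of a copy of a loop are its *tail* and *head*. An edge with three elements is a *triple*. We let $D$ be the largest $i$ occurring in any edge, and we assume $D\ge1$.

A *matching* $M$ is a set of pairwise disjoint copies. Let $w^t(M)$ be the weight of its copies lying within periods $-t,\dots,t$. The *average weight* of $M$ is $\liminf_{t\to\infty} w^t(M)/(2t+1)$, and the *value* of an instance is the maximum average weight. The *one-triple problem* is to decide whether an instance with exactly one triple has value at least a given rational number.

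Orlin [1981] proved PSPACE-hardness for dynamic versions of satisfiability, three-dimensional matching and other problems. Marathe, Hunt, Rosenkrantz and Stearns [1998] proved EXPSPACE-completeness of periodic satisfiability with binary offsets. The MIT-ULB CompGeom Group [2025] showed that one-dimensionally periodic three-dimensional matching remains PSPACE-complete for planar instances. These hardness results for matching place no bound on the number of triples. At the other extreme, one vertex with one triple and no other edge gives the problem of packing $Z$ with translates of a three-point set. Its optimal density has a closed formula (Liu and Zhu [2004]; see also Frankl, Kupavskii and Sagdeev [2022]).

### Periodic Matchings

The following finite-state argument is standard; compare Orlin [1981].

**Remark 1.** The value is attained by a periodic matching of period at most $2^{|V|D}$. It can be compared with a threshold in space polynomial in $|V|D$ and the input length.

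Indeed, let the state at period $p$ record which vertices in periods $p,\dots,p+D-1$ are covered by copies starting before $p$. A transition selects the copies starting at $p$. Matchings are the two-way infinite walks in this graph of $2^{|V|D}$ states, so the value is its maximum cycle mean. A cycle can be guessed step by step while its length and weight are accumulated, and the theorem of Savitch [1970] removes the nondeterminism.

**Remark 2.** If there is no triple, some optimal matching has period at most $2|V|D$.

By Theorem 1 of Orlin [1982a], an optimal matching is induced by vertex disjoint edges and odd circuits of nonzero distance. One takes all copies of the edges, and alternate edges of the infinite paths formed by the copies of each circuit. Let $t$ be the least power of two exceeding $|V|D$. A circuit $C$ has distance $s$ with $0<|s|<t$. When periods are identified modulo $t$, its copies form circuits of even length $|C|\,t/\gcd(t,s)$. The alternate edges can therefore be chosen with period $t$.

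## 3. Difference Systems

The reduction has two stages. In this section we transform dynamic satisfiability into a problem about the differences of an integer sequence. In Section 4 we show that one triple can divide time into blocks whose centers are forced to follow such a sequence.

### Dynamic Formulas

A *dynamic formula* $F$ has finitely many Boolean variables, each taking a value in every period, and finitely many nonempty clauses. A literal has the form $X^{p+e}$ or $\neg X^{p+e}$, where $e\ge0$ is its *lag*. An assignment satisfies $F$ if every clause holds for every $p\in Z$. Let $|F|$ be the number of variables plus the number of literal occurrences.

Part (a) of the next lemma is due to Orlin [1981] and Marathe et al. [1998]. We include the usual counter argument because it also gives (b).

**Lemma 1.** (a) Satisfiability of dynamic formulas is PSPACE-hard for unary lags and EXPSPACE-hard for binary lags.

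(b) For each $\kappa\ge1$ there is a satisfiable formula $F$ with $|F|=O(\kappa)$ and lags at most $2^\kappa$, all of whose periodic satisfying assignments have period at least $2^{2^\kappa}$.

**Proof.** A condition computed by a Boolean circuit can be written as clauses by adding a variable for each gate. Let $N=2^\kappa$. Use $\kappa$ variables for a clock satisfying $\theta^{p+1}=\theta^p+1 \pmod N$. Call a run of periods from $\theta=0$ to $\theta=N-1$ a *row*. Add a bit $b$ and a carry $c$ with

$$c^{p+1}=[\theta^{p+1}=0]\vee(c^p\wedge b^p),\qquad b^{p+N}=b^p\oplus c^p .$$

These conditions say that the binary numbers in successive rows increase by one modulo $2^N$. This proves (b).

For (a), consider a deterministic one-tape machine that, on input $x$, uses at most $N$ cells and halts in fewer than $2^N$ steps. Let halting configurations repeat. Add a flag $f$, with $f^{p+1}=c^p\wedge b^p$ if $\theta^{p+1}=0$ and $f^{p+1}=f^p$ otherwise. It marks exactly one row in every $2^N$.

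Let each period also store one cell of a configuration. A marked row must contain the initial configuration, whose cells are computed from $\theta$ by a small circuit. Every other row must contain the successor of the preceding configuration. This determines the cell in period $p+N$ from the clock and the cells in periods $p-1,p,p+1$. Finally, forbid the rejecting state.

The resulting formula is satisfiable exactly when the machine accepts. Its lags are at most $N+1$, and $|F|$ is polynomial in $|x|+\kappa$. We may take $N$ polynomial in $|x|$ for a PSPACE machine, and $\kappa$ polynomial in $|x|$ for an EXPSPACE machine. $\square$

### Bounded Difference Systems

A *difference system* is a list $(N_1,A_1),\dots,(N_k,A_k)$, where each $N_j$ is a positive integer and each $A_j$ is a finite set of integers. A *solution* is an integer sequence $z$ such that

$$z_{i+N_j}-z_i\in A_j\qquad\text{for all } i\in Z \text{ and } j=1,\dots,k. \tag{3.1}$$

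For an integer $r\ge1$, the system is *$r$-bounded* if the following two conditions hold.

1. Each $A_j$ is contained in $[-r,r]$.
2. Every sequence satisfying just the constraints with $N_j\le3$ has $|z_i-z_{i'}|\le r$ for all $i,i'$.

**Lemma 2.** From a dynamic formula $F$ with largest lag $\Delta$ one can construct, in polynomial time, an $r$-bounded difference system that is solvable if and only if $F$ is satisfiable. The numbers $k$, $r$ and $\max_j N_j/(\Delta+1)$ are bounded by a polynomial in $|F|$. A solution of period $t$ yields a satisfying assignment of period at most $t$.

**Proof.** Number the variables and clauses together as $0,\dots,m-1$, adding unused variables so that $m\ge4$. Call these numbers *classes*, and regard them modulo $m$. Form an alphabet with two symbols in the class of each variable, one for each truth value. In the class of each clause put one symbol for each of its literals.

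A sequence $(a_i)$ is *graded* if the class of $a_{i+1}$ is always one more than that of $a_i$. After a shift, $a_i$ has class $i \bmod m$. The symbols $a_{pm},\dots,a_{pm+m-1}$ then assign the variables of period $p$ and select one literal in each clause.

Suppose that a literal in clause $\gamma$ refers to variable $\beta$ with lag $e$. The requirement that it be true whenever selected forbids one pair of symbols at separation $em+\beta-\gamma$. Reverse the pair if this number is negative. Then $F$ is satisfiable exactly when some graded sequence obeys a list of conditions

$$(a_i,a_{i+N})\ne(a,b)\quad\text{for all } i, \tag{3.2}$$

in each of which $0<N<(\Delta+1)m$ and $m$ does not divide $N$.

Identify the alphabet with $\{1,\dots,q\}$. Put $B=4q^4+1$ and

$$\sigma(a)=a+a^2B+a^3B^2+a^4B^3,\qquad r=\sigma(q).$$

The base $B$ digits of a sum of four codes are the first four power sums of the symbols. By Newton's identities, the sum determines the four symbols as a multiset. By padding, the same holds for sums of two or three codes. (Thus the codes form a $B_4$-set; see Bose and Chowla [1962] for denser ones.)

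Let $R_N$ be the set of pairs $(a,b)$ in which the class of $b$ exceeds that of $a$ by $N$. If $m$ does not divide $N$, then $a\neq b$ for these pairs, and so $\sigma(b)-\sigma(a)$ determines the pair. The system contains the constraints

$$\bigl(N,\ \{\sigma(b)-\sigma(a):(a,b)\in R_N\}\bigr)\qquad\text{for } N=1,2,3 .$$

For each condition (3.2) it contains a constraint of the same form, with the forbidden pair deleted from $R_N$. For a graded sequence, $z_i=\sigma(a_i)$ is then a solution if and only if all conditions (3.2) hold.

Now let $z$ satisfy the first three constraints. Write $z_{i+1}-z_i=\sigma(b_i)-\sigma(a_i)$ with $(a_i,b_i)\in R_1$. The constraint for $N=2$ gives an equality of multisets

$$\{b_i,b_{i+1},a\}=\{a_i,a_{i+1},b\}$$

for some $a,b$. Since $a_i\ne b_i$ for all $i$, either $b_i=a_{i+1}$ or $b_{i+1}=a_i$. Call $i$ *forward* in the first case and *backward* in the second.

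Similarly, the constraint for $N=3$ shows that the multisets $\{a_i,a_{i+1},a_{i+2}\}$ and $\{b_i,b_{i+1},b_{i+2}\}$ share at least two elements. Let $a_i$ have class $\gamma$. If $i$ is forward and $i+1$ is backward, their classes are $\{\gamma,\gamma+1,\gamma\}$ and $\{\gamma+1,\gamma+2,\gamma+1\}$. In the opposite case they are $\{\gamma,\gamma-1,\gamma\}$ and $\{\gamma+1,\gamma,\gamma+1\}$. In both cases at most one element is shared. Hence all indices are forward or all are backward.

If all are forward, then $(a_i)$ is graded and $z_i=\sigma(a_i)+\text{const}$. If all are backward, then $(b_{-i})$ is graded and $-z_{-i}=\sigma(b_{-i})+\text{const}$. Replacing $z_i$ by $-z_{-i}$ preserves every constraint (3.1). This proves both $r$-boundedness and the equivalence. If $z$ has period $t$, so does the graded sequence, and the assignment has period $t/m$. $\square$

## 4. One Triple Simulates a Bounded Difference System

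### The Instance

Fix an $r$-bounded system with $k\ge1$ constraints. Define

$$\mu=4k-1,\qquad n=k+4\mu r,\qquad \rho=4n-1=\mu(16r+1),$$

$$S=\mu(2r+1),\qquad h=2\rho+4\mu(r+1),\qquad \lambda_j=2j-1 .$$

We will use the facts that $\mu$ divides $\rho$, that $2\mu$ divides $h$, that $4S<\rho$, and that $2\lambda_j<\mu$ for $j\le k$. A *size* is one of the numbers $\mu,2\mu,\dots,S$. Let $\Phi(s)=1^2+3^2+\dots+(2s-1)^2$.

The instance has two vertices $u,v$ and the following edges.

| Name | Description | Weight |
|---|---|---|
| triple | copies $\{u^p,u^{p+1},v^p\}$ | $2nK$ |
| collar | loop at $v$ of distance $2n-1$ | $K$ |
| ties | loop at $u$ of distance $\rho+4s$, for each size $s$ | $L(2\rho+4s)-\Phi(s)$ |
| nests | loop at $v$ of distance $2\lambda$, for each odd $\lambda$ with $2k<\lambda<2S$ | $\lambda^2$ |
| links | loop at $v$ of distance $2N_jh+2\mu\alpha+2\lambda_j$, for each $j$ and each $\alpha\in A_j$ | $\lambda_j^2$ |

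The distances determine $D$, and we then set

$$L=D^3+1,\qquad K=12\rho^2L,\qquad W^*=nK+L .$$

Nests and links are called *light*, and $\lambda$ or $\lambda_j$ is their *label*. There are $O(kr)$ edges, $D=O(kr\max_jN_j)$, and all weights are positive integers of magnitude $O(D^6)$.

### Holes and Blocks

Let $M$ be any matching. From now on the names in the table refer to copies in $M$. A period $p$ is a *hole* if no triple covers $u^p$, and it is *open* if no triple covers $v^p$.

The periods are partitioned into holes and pairs $\{p,p+1\}$ belonging to triples. The open periods are the last elements of these parts. Thus, if $x$ is open, the next open period is $x+1$ when $x+1$ is a hole, and is $x+2$ otherwise.

The ends of a collar are open and differ by an odd number. A collar with tail $x$ therefore has a hole in $(x,x+2n-1]$. Assign the collar to the first such hole $p$. Then

$$x\in\{p-1,p-3,\dots,p-2n+1\},$$

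so each hole receives at most $n$ collars. Call a hole *full* if it receives $n$, and *deficient* otherwise. The heads of the collars of a full hole $p$ are $p,p+2,\dots,p+2n-2$.

**Lemma 3.** If $p<p'$ are consecutive holes and both are full, then $p'-p\ge\rho$.

**Proof.** The earliest tail assigned to $p'$ is $p'-2n+1$. It is at least $p$, by the assignment rule. It has the same parity as $p$, since $p'-p$ is odd. It differs from the heads $p,p+2,\dots,p+2n-2$, since $M$ is a matching. Hence $p'-2n+1\ge p+2n$. $\square$

A tie of size $s$ joins two holes $p$ and $p'=p+\rho+4s$. It is *good* if $[p-\rho,p'+\rho]$ contains no deficient hole. For a good tie we define:

- its *block*, the interval $[p-2n,\ p'+2n-2]$, which has $2\rho+4s$ periods;
- its *center* $c=p+2n+2s-1$, which lies $\rho+2s$ periods after the start of the block;
- its *room*, the periods $c+y$ with *offsets* $y=\pm1,\pm3,\dots,\pm(2s-1)$.

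```
period  0  1  2  3  4  5  6  7  8  9 10 11 12 13 14 15 16 17 18 19 20 21
u       [  ]  [  ]  H  [  ]  [  ]  [  ]  [  ]  [  ]  [  ]  [  ]  H  [  ]
v       #  a  #  b  a  #  b  # -3  # -1  # +1  # +3  #  c  #  d  c  #  d
```

*Figure 4.1. The pattern of a block, drawn with the artificially small values $n=s=2$. Brackets and # mark triples, and a, b, c, d are collars. The tie joins the two holes H. The room is marked by its offsets.*

**Lemma 4.** Distinct blocks are disjoint, and distinct rooms are more than $\rho$ apart. Each open period of a block is either an end of a collar or in the room. The centers of abutting blocks of sizes $s,s'$ differ by $2\rho+2s+2s'$, which is a multiple of $2\mu$.

**Proof.** Let $p<p'$ be the ends of a good tie. Since $p'-p<2\rho$, Lemma 3 shows that they are the only holes in $(p-\rho,p'+\rho)$. A later good tie therefore has its tail at or after $p'+\rho$. Its block starts at or after $p'+\rho-2n=p'+2n-1$. Each room lies strictly between the ends of its tie, so the first two assertions follow.

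The open periods of the block are, in order, the $n$ tails and $n$ heads belonging to $p$, the $2s$ periods of the room, and the $n$ tails and $n$ heads belonging to $p'$. The last assertion follows from the position of the center. $\square$

### The Weight of a Matching

A period in no block is *idle*. A light copy with tail $x$ and head $x'$ is *regular* if $[x,x']$ contains no idle period. By Lemma 4, both ends of a regular copy lie in rooms. A regular copy with label $\lambda$ is *tight* if its tail has offset $-\lambda$ and its head has offset $\lambda$.

Give a room period of offset $y$ the *price* $y^2/2$. The prices in a room of size $s$ sum to $\Phi(s)$.

**Lemma 5.** The weight of a tight copy equals the sum of the prices of its ends. For any other regular copy, the weight is smaller than this sum by at least 1.

**Proof.** Let the label be $\lambda$, and let the tail and head have offsets $y$ and $y'$. A nest has distance less than $\rho$, so its ends lie in one room and $y'-y=2\lambda$.

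The ends of a regular link lie in blocks joined by a chain of abutting blocks. Their centers are congruent modulo $2\mu$, and so $y'-y\equiv2\lambda\pmod{2\mu}$. Since $0<2\lambda<\mu$ for a link, either $y'-y=2\lambda$ or $|y'-y|>2\lambda$.

In both cases

$$\frac{y^2+y'^2}{2}=\frac{(y'-y)^2+(y'+y)^2}{4}\ \ge\ \lambda^2,$$

with equality exactly when $(y,y')=(-\lambda,\lambda)$. Both sides are integers because $y$ and $y'$ are odd. $\square$

A *flaw* is an idle period, or a room period that is not an end of a tight copy.

**Lemma 6.** Every matching has average weight at most $W^*$. A flawless matching has average weight $W^*$, and a periodic matching of average weight $W^*$ is flawless.

**Proof.** Consider the window $[-t,t]$, of length $T=2t+1$. Within it let there be $H$ holes, $U$ deficient holes, $X$ idle periods and $Y$ other flaws. Let $P$ be the total price of its room periods. Each estimate below holds up to a boundary term that is bounded independently of $t$.

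There are $(T-H)/2$ triples and at most $nH-U$ collars. Together they weigh at most

$$nKT-KU. \tag{4.1}$$

The good ties weigh $L(T-X)-P$. If a deficient hole $q$ prevents a tie from being good, the tail of that tie lies in $(q-3\rho,q+\rho]$. Hence at most $4\rho U$ ties are not good, and each weighs at most $3\rho L$. All ties together weigh at most

$$L(T-X)-P+12\rho^2LU. \tag{4.2}$$

Every price is at least $1/2$. By Lemma 5, the regular light copies therefore weigh at most $P-Y/2$. An idle period lies in the interval spanned by at most $D+1$ light copies, each of weight at most $D^2/4$. All light copies together weigh at most

$$P-Y/2+D^3X. \tag{4.3}$$

Adding (4.1), (4.2) and (4.3), and substituting the values of $K$ and $L$, we obtain

$$w^t(M)\le W^*T-X-Y/2+O(1). \tag{4.4}$$

This proves the upper bound. The flaws of a periodic matching form a periodic set, so (4.4) also proves the last assertion.

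In a flawless matching the blocks partition $Z$. A block with $\ell$ periods and size $s$ contains $(\ell-2)/2$ triples, $2n$ collars and one tie. Divide the weight of each light copy between its ends according to their prices. The block then receives

$$nK(\ell-2)+2nK+\bigl(L\ell-\Phi(s)\bigr)+\Phi(s)=W^*\ell .$$

Thus the average weight is $W^*$. $\square$

### The Sequence of Centers

**Lemma 7.** A flawless matching exists if and only if the difference system is solvable. A flawless matching of period $t$ yields a solution of period at most $t$.

**Proof.** Suppose that abutting blocks, indexed in order by $i\in Z$, have sizes $\mu(r+1+g_i)$ with $|g_i|\le r$. By Lemma 4, their centers can be written as

$$c_i=\text{const}+ih+2\mu\zeta_i,\qquad \zeta_{i+1}-\zeta_i=g_i+g_{i+1}, \tag{4.5}$$

where $\zeta$ is an integer sequence.

Let $z$ be a solution. By $r$-boundedness we may add a constant so that $0\le z_i\le r$. Take $g_{2i}=z_i$ and $g_{2i+1}=-z_i$. Then (4.5) holds with $\zeta_{2i}=\zeta_{2i+1}=z_i$.

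Partition $Z$ into intervals of the corresponding lengths, and place in each its two holes, its tie and its collars. The other periods of an interval form stretches of even lengths $2n$, $\rho+4s-1$ and $2n-2$, which we fill with triples as in Figure 4.1. In each room, join offsets $-\lambda$ and $\lambda$ by a nest whenever $\lambda>2k$. For every $i$ and $j$, join $c_i-\lambda_j$ to $c_{i+2N_j}+\lambda_j$. This is a copy of a link, since $\zeta_{i+2N_j}-\zeta_i\in A_j$. Every room period is covered exactly once, and the matching is flawless.

Conversely, let $M$ be flawless, and define $\zeta$ by (4.5). For every $i$ and $j$, the period $c_i-\lambda_j$ is the tail of a tight copy with label $\lambda_j$. Only the links of constraint $j$ have this label. Hence for some index $i'$ and some $\alpha\in A_j$,

$$c_{i'}-c_i=2N_jh+2\mu\alpha .$$

If $|\zeta_{i+2N_j}-\zeta_i|\le12r$, then (4.5) gives $|c_{i'}-c_{i+2N_j}|\le26\mu r<2\rho$. Distinct centers are more than $2\rho$ apart, so $i'=i+2N_j$. We have shown that

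$$|\zeta_{i+2N_j}-\zeta_i|\le12r\quad\Longrightarrow\quad\zeta_{i+2N_j}-\zeta_i\in A_j. \tag{4.6}$$

Put $z_i=\zeta_{2i}$. Consecutive terms of $\zeta$ differ by at most $2r$, so (4.6) shows that $z$ satisfies all constraints with $N_j\le3$. By $r$-boundedness, any two terms of $z$ differ by at most $r$. A second use of (4.6) shows that $z$ satisfies every constraint.

If $M$ has period $t$, then $c_{i+b}=c_i+t$ for all $i$, where $1\le b\le t$ is the number of blocks per period. By (4.5), $z_{i+b}-z_i$ is constant. Since $z$ is bounded, the constant is zero. $\square$

**Theorem 1.** The one-triple problem is PSPACE-complete when distances and weights are written in unary, and EXPSPACE-complete when they are written in binary. Both statements hold for instances with two vertices $u,v$ and positive weights, in which the triple has copies $\{u^p,u^{p+1},v^p\}$ and all other edges are loops.

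**Proof.** Membership follows from Remark 1. Given a dynamic formula $F$, apply Lemma 2 and then the construction of this section. By Remark 1 and Lemma 6, the value is at least $W^*$ exactly when a flawless matching exists. By Lemmas 7 and 2, this happens exactly when $F$ is satisfiable.

The number of edges is polynomial in $|F|$. The distances, weights and threshold are bounded by a polynomial in $|F|$ and the largest lag. The transformation is therefore polynomial under either encoding, and Lemma 1(a) completes the proof. $\square$

**Theorem 2.** For each $\kappa\ge2$ there is a weighted instance with two vertices and one triple, of binary length $\kappa^{O(1)}$, in which every optimal periodic matching has period at least $2^{2^\kappa}$. In terms of its largest distance $D$, this period is at least $2^{D/(\log D)^{O(1)}}$.

**Proof.** Apply the same transformation to the formula of Lemma 1(b). The value is $W^*$, so an optimal periodic matching is flawless. By Lemmas 7 and 2, its period is at least $2^{2^\kappa}$. The construction gives $D\le2^\kappa\kappa^{O(1)}$. Remark 1 gives $2^{2^\kappa}\le4^D$, whence $\kappa=O(\log D)$. $\square$

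Thus, for two vertices and one triple, the exponent in the bound $4^D$ of Remark 1 is best possible up to a polylogarithmic factor. With no triple, Remark 2 gives the bound $4D$.

## 5. Remarks on the Method

Orlin's algorithm adds valid inequalities to a stationary linear program and rounds its optimal solution. By Theorem 1 and the space hierarchy theorem, no relaxation that can be constructed and solved in polynomial space gives the exact value of all one-triple instances with binary data. By Theorem 2, no rounding procedure that is always optimal can always return a short period.

The difficulty in the reduction is that every edge is available in every period, so that a copy of the triple has no role prescribed in advance. The weights create these roles in three steps. The collars keep holes apart. The ties reward a partition of time into blocks, without favoring any size. Finally the prices, which serve as dual variables, are strictly convex in the offset, and so each light edge pays for its ends at only one pair of offsets. Each constraint of the difference system thereby receives its own two periods in every room.

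The argument depends on the weights, and on loops, which are odd aneutral circuits in Orlin's terminology. It gives no constant-factor inapproximability. We leave open the complexity of the one-triple problem with unit weights, and of deciding whether a perfect matching exists.

## 6. Applications

### An Application to Dynamic Integer Programming

Consider the problem of maximizing the long run average of $wx^p$ subject to

$$Ax^p+Bx^{p+1}\le 1,\qquad x^p\ge0\ \text{ integer},\qquad\text{for all } p\in Z, \tag{6.1}$$

where $A$ and $B$ are 0-1 matrices. If every column of $\begin{bmatrix}B\\A\end{bmatrix}$ has two 1's, this is a dynamic matching problem.

**Corollary 1.** Deciding whether the value of (6.1) reaches a given threshold is PSPACE-complete if one column has three 1's and every other column has two. This holds even for unary weights.

**Proof.** Take a unary instance from Theorem 1. Replace each loop of distance $d\ge2$ and weight $w$ by a path of $2d+1$ edges through $2d$ new vertices. Give these edges distances $0,1,0,\dots,1,0$, and give each the weight $w$.

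A matching contains at most $d+1$ edges of a copy of this path, and it contains $d+1$ only if it covers both ends. It can always contain $d$ edges without covering either end. Since $w>0$, the replacement increases the value by exactly $dw$.

The resulting instance has polynomial size and $D=1$, so it has the form (6.1). Membership follows from Remark 1. $\square$

Deleting any one of the three 1's in the exceptional column makes the program solvable in polynomial time.

### An Application to Matchings with Side Conditions

Section 7 of Orlin [1982a] proposes Lagrangean relaxation of side conditions as a way to use dynamic matching within harder problems. The next result shows that exact optimization is already intractable when there is just one inequality per period to relax.

**Corollary 2.** Consider the weighted dynamic matching problem with no triple and with the side condition

$$x_e^p+x_f^p\le1\qquad\text{for all } p\in Z,$$

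for two specified edges $e$ and $f$. Its threshold problem is PSPACE-complete for unary data and EXPSPACE-complete for binary data, even on four vertices.

**Proof.** Take an instance from Theorem 1, and let $J$ be its largest weight. Replace the triple by a loop $e$ at $u$ of distance 1 and the same weight. Add vertices $v',v''$ and edges $f_0=(v,v')$ and $f=(v',v'')$, both of distance 0 and weight $J$.

Whenever a feasible matching uses neither $f_0^p$ nor $f^p$, insert $f_0^p$ and delete the edge, if any, that covered $v^p$. This preserves feasibility and does not decrease the average weight. We may thus assume that exactly one of $f_0^p,f^p$ is used in each period. If $e^p$ is used, the side condition forces $f_0^p$ to cover $v^p$. Deleting all copies of $f_0$ and $f$, and turning each $e^p$ back into a triple, therefore gives a matching of the original instance.

Conversely, given a matching of the original instance, replace each triple by $e^p$ and $f_0^p$, and use $f^p$ in all other periods. The two values thus differ by exactly $J$. The side condition merely restricts the transitions in Remark 1, so membership follows as before. $\square$
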